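\documentclass[10pt,final,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\U}{\mathcal{U}}

\begin{document}

\title{The Per-Round Complexity of Client Selection for Latency and Generalization:\\ A Dynamic Data Structure Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), a server selects $m$ out of $K$ clients in every round. The BSFL algorithm of Ben Ami, Cohen and Zhao selects the cohort that maximizes the speed index of its slowest member plus a sum of generalization weights. The best known method solves this problem from scratch in $O(K\log K)$ time, although a round brings new observations of only $m$ clients. We ask how much computation a round really needs. The answer is $\min\{m^{3/2},\sqrt{Km}\}$. We give a deterministic exact algorithm with this amortized cost, up to polylogarithmic factors. Under the online matrix-vector conjecture, no polynomial improvement is possible, even if only the clients just selected may change their scores. More generally, if $b\le m$ clients change between selections, the optimal cost per change is $\min\{\sqrt m,K^{1/3},\sqrt{K/b}\}$. The algorithm runs BSFL at the stated cost per round, with an $O(1/t)$ loss in the selection objective at round $t$.
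\end{abstract}

\begin{IEEEkeywords}
Federated learning, client selection, combinatorial bandits, dynamic data structures, fine-grained complexity.
\end{IEEEkeywords}

\section{Introduction}

A synchronous round of federated learning (FL) lasts as long as its slowest participant, but a model trained only on fast clients misses the data of the others. Bandit Scheduling for FL (BSFL) \cite{bsfl} balances these two concerns. It gives each client $k$ an optimistic speed $u_k$ and a generalization weight $w_k$, and selects a cohort $S$ of $m$ available clients that maximizes
\begin{equation}\label{eq:obj}
V(S)=\min_{k\in S}u_k+\sum_{k\in S}w_k .
\end{equation}
The maximization is repeated in every round, over a population $K$ that may be far larger than $m$.

Consecutive instances of (\ref{eq:obj}) are closely related, since the server observes only the clients that it selects. If the objective were a plain sum, a search tree would deliver each new cohort in $O(m\log K)$ time. The same is true of a plain minimum. This paper asks what happens for their combination: \emph{when only the last cohort has new scores, how long does it take to find the next one?}

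The difficulty is that a single fast client with a large weight displaces a different member from each of up to $K-m+1$ candidate cohorts. We show that the polynomial dependence on $K$ can nevertheless be removed, and that its removal costs a factor of $\sqrt m$.

\subsection{Methods for the Selection Step}

In \cite{bsfl}, (\ref{eq:obj}) is maximized by simulated annealing on a pruned neighborhood graph, with an asymptotic convergence guarantee. Peleg \emph{et al.} \cite{pause} added a privacy term and gave an exact method for additive weights, called Pivot-and-Fill. It sorts the clients by speed and sweeps through them with a heap, which takes $O(K\log K)$ time per round. This is the closest work to ours. Static problems with a bottleneck term and a sum term were studied much earlier \cite{minoux,punnen}. We know of no previous dynamic algorithm or lower bound for (\ref{eq:obj}).

Our proofs use several known ideas. Sums of the $r$ largest entries of a prefix form a Monge array. This is folklore, and underlies the task ``Holiday'' of the 2014 International Olympiad in Informatics. Storing one crossing point per tree node goes back to Overmars and van Leeuwen \cite{ovl}, and static range maxima in Monge arrays are treated in \cite{kmns}. Our staircases are shallow cuttings \cite{matousek} for quadrants. We also use global rebuilding \cite{overmars} and persistence \cite{dsst}. The lower bound rests on the online matrix-vector (OMv) conjecture \cite{omv}. Like \cite{ad}, it hides a Boolean matrix under a larger, structured term.

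\subsection{Main Contributions}

\begin{itemize}
\item \textbf{A dynamic formulation:} We treat selection as the maintenance of a maximizer of (\ref{eq:obj}) under $b$ changes per round, and identify its cost per change as
\begin{equation}\label{eq:lambda}
\lambda=\min\bigl\{\sqrt m,\;K^{1/3},\;\sqrt{K/b}\bigr\}.
\end{equation}
\item \textbf{An exact algorithm:} Dynamic Staircase Selection (DSS) attains (\ref{eq:lambda}) up to polylogarithmic factors. For $b=m$, it reduces the cost of a round from about $K$ to about $\min\{m^{3/2},\sqrt{Km}\}$. We also show how to run BSFL on top of it.
\item \textbf{A matching lower bound:} Under the OMv conjecture, each of the three terms of (\ref{eq:lambda}) is optimal in its range. For $b=m$, this holds even when every changed client belongs to the previous cohort.
\end{itemize}

\section{System Model}

There are $K$ clients, of which at least $m$ are available in each round. Client $k$ has two integer \emph{scores}, a speed $u_k$ and a weight $w_k$. A \emph{change} replaces the scores of one client or switches its availability. A \emph{round} consists of at most $b$ changes followed by one query, where
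\[
1\le b\le m\le K/2 .
\]
The query returns the maximum of (\ref{eq:obj}) over cohorts of $m$ available clients, together with a description of a maximizer. Changes are revealed online.

An input is \emph{participant-driven} if all clients are always available, and each changed client belongs to every optimal cohort of the preceding round.

We use a word RAM. Scores have $O(\ell)$ bits, where $\ell\ge\log_2K$, and $\Ot(\cdot)$ hides a fixed polynomial in $\ell$. For polynomially bounded scores, this is a polylogarithmic factor.

In round $t$ of BSFL, the scores before rounding are
\begin{align}
u_k&=\bar\mu_k+\sqrt{(m+1)\ln(t-1)/c_k},\label{eq:u}\\
w_k&=\frac{\alpha}{m}\,\Bigl|\pi_k-\frac{c_k}{t}\Bigr|^{\beta}
\operatorname{sgn}\Bigl(\pi_k-\frac{c_k}{t}\Bigr).\label{eq:w}
\end{align}
Here $c_k<t$ counts the previous selections of client $k$, $\bar\mu_k\in[0,1]$ is its mean observed speed, and $\pi_k\in[0,1]$ is its target participation rate. The parameters $\alpha>0$ and $\beta\in\mathbb N$ are fixed. BSFL sets $u_k=\infty$ when $c_k=0$. We use instead a constant that exceeds all finite indices over the horizon by more than $2\alpha$, which only breaks ties.

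The statistics $(c_k,\bar\mu_k)$ change only for participants. The clock $t$ also moves the other scores slowly, and Section~\ref{sec:bsfl} deals with this drift.

\section{Geometric Formulation for the Selection Problem}

\subsection{Cohorts as Quadrants}

Multiply all scores by $(m+1)K+1$, and add $k$ to both scores of client $k$. The speeds become distinct, and so do the weights. Every maximizer of the new problem is a maximizer of the old one. After a shift, and after enlarging $\ell$ by a constant factor, all scores lie in $\{0,\dots,U-2\}$ with $U=2^\ell$.

Let $\G=\{0,\dots,U-1\}^2$. For a pair of thresholds $p=(a,y)\in\G$, define
\begin{gather*}
Q(p)=\{k\text{ available}:u_k\ge a,\ w_k\ge y\},\\
N(p)=|Q(p)|,\qquad E(p)=a+\sum_{k\in Q(p)}w_k .
\end{gather*}
A \emph{box} is a product of two integer intervals. For a box $B$ and a count $r$, let
\[
F(B,r)=\max\{E(p):p\in B,\ N(p)=r\},
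\]
where the maximum of the empty set is $-\infty$.

An optimal cohort with slowest speed $a$ consists of the $m$ heaviest clients of speed at least $a$, so it is a set $Q(p)$ of value $E(p)$. Conversely, $E(p)\le V(Q(p))$ whenever $N(p)=m$. The optimal value is therefore $F(\G,m)$, and a maximizing point describes an optimal cohort.

\subsection{Local Clients}

Let $p^-$ be the slow, light corner of a box $B$, and let $p^+$ be its fast, heavy corner. We call a client \emph{local} to $B$ if it lies in $Q(p^-)\setminus Q(p^+)$. A local client has its speed in the speed range of $B$, or its weight in the weight range of $B$.

Any other client belongs to $Q(p)$ either for all $p\in B$ or for none. Inserting or deleting it adds a constant to $N$ and a constant to $E$ throughout $B$. Thus, information about $B$ stays valid if it is recorded relative to $N(p^+)$ and $E(p^+)$.

\section{The Proposed DSS Algorithm}

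\subsection{Description of the Algorithm}

DSS has three components.

\emph{1) A snapshot with a log.} A static structure evaluates $F$ on any box. After $d$ further changes, the points of count $r$ can be covered, for the purpose of maximization, by $O(d)$ boxes on which these changes act as constants. Periodic rebuilding gives the term $\sqrt{K/b}$. It also gives a structure for $s$ clients with cost $\Ot(\sqrt s)$ per operation.

\emph{2) A staircase diagram.} We cover the points of count $m$ by boxes arranged along a staircase. Each client is local to $O(\ell)$ of them, and each box keeps its local clients in the first structure. A tree directs a query to $O(\ell)$ boxes. A staircase built to survive $K^{2/3}$ changes gives the term $K^{1/3}$.

\emph{3) Merging of diagrams.} To avoid rebuilding over the entire population, we keep a diagram for every dyadic range of speeds. Two neighboring diagrams can be merged in $\Ot(m^{3/2})$ time, however many clients they hold. Repeating the merge after every $m$ insertions and deletions gives the term $\sqrt m$.

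DSS runs the variant that corresponds to the smallest term in (\ref{eq:lambda}).

\subsection{Complexity Analysis}

\begin{theorem}\label{th:upper}
DSS is deterministic and exact. After $\Ot(K\lambda)$ preprocessing, it takes $\Ot(b\lambda)$ amortized time per round. The optimal cohort can be listed in $\Ot(m)$ additional time.
\end{theorem}

Appendix~\ref{ap:upper} contains the construction and the proof.

For $b=m$, the middle term of (\ref{eq:lambda}) is redundant, because $K^{1/3}=(\sqrt m\cdot\sqrt{K/m})^{2/3}$. A round, including the listing of its cohort, then costs
\begin{equation}\label{eq:round}
\Ot\bigl(\min\{m^{3/2},\sqrt{Km}\}\bigr).
\end{equation}
Beyond $K=m^2$, a larger population affects only the logarithmic factors.

\subsection{Running BSFL with DSS}\label{sec:bsfl}

Before each query, the server recomputes (\ref{eq:u}) and (\ref{eq:w}) for the last cohort, for newly available clients, and for the next $m$ clients in a fixed cyclic order. It removes unavailable clients and leaves all other scores as they are. Let $\Delta=\lceil K/m\rceil$, and let $V_t$ be the objective (\ref{eq:obj}) with the exact scores of round $t$.

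\begin{theorem}\label{th:bsfl}
Fix a horizon $n$, and suppose that $O(m)$ clients switch availability per round. With $\ell=O(\log(Kn))$, this procedure has amortized cost (\ref{eq:round}). For $2\Delta+6\le t\le n$, its cohort $S_t$ satisfies
\[
\max_S V_t(S)-V_t(S_t)\le
2\bigl(\alpha\beta+\sqrt{m+1}+1\bigr)\frac{\Delta}{t}.
\]
\end{theorem}

Appendix~\ref{ap:bsfl} contains the proof. Summed over these rounds, the loss in the selection objective is logarithmic in $n$.

\section{A Matching Lower Bound}

In the OMv problem, an $n\times n$ Boolean matrix $M$ is given. Then $n$ Boolean vectors $v$ arrive, and each Boolean product $Mv$ must be output before the next vector is seen. The \emph{OMv conjecture} \cite{omv} states that, for every $\varepsilon>0$, no algorithm does this in total time $O(n^{3-\varepsilon})$ with error probability at most $1/3$.

\begin{theorem}\label{th:lower}
Assume the OMv conjecture, and fix $\delta,\varepsilon\in(0,1)$. Let $b\le m\le K/2$ be polynomial-time computable functions of $K$, with $\lambda\ge K^\delta$ for large $K$. No algorithm with polynomial preprocessing returns the optimal value in amortized time $O(b\lambda^{1-\varepsilon})$ per round. This holds for $O(\log K)$-bit scores, and for randomized algorithms that err with probability at most $1/3$ per query. For $b=m$, it holds on participant-driven inputs.
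\end{theorem}

Appendix~\ref{ap:lower} contains the proof.

The reduction builds many groups of clients that compete to contain the slowest member of the cohort. Changing a few fast, heavy clients alters the number of free places in all groups at once. This makes every group compare a new row of a matrix, stored in the speeds, with a vector stored in the weights.

Theorem~\ref{th:lower} concerns routines that accept arbitrary new scores, as Pivot-and-Fill does. It does not exclude a faster routine tailored to (\ref{eq:u}) and (\ref{eq:w}). It also concerns high precision. An error of $\eta$ times the range of speeds can be reached in $\Ot(b+1/\eta)$ time per round, by trying equally spaced speed thresholds. For the $O(1/t)$ error of Theorem~\ref{th:bsfl}, however, the number of such thresholds grows linearly in $t$.

\section{Conclusion}

Under the OMv conjecture, we have determined the complexity of repeatedly selecting a cohort by its slowest speed plus its total weight. Either term alone costs about $m$ per round. Together they cost about $\min\{m^{3/2},\sqrt{Km}\}$. The results are asymptotic: we have not optimized the logarithmic factors or measured running times. It remains open whether the same cost suffices when every score follows the exact clock.

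\appendices

\section{Proof of Theorem~\ref{th:upper}}\label{ap:upper}

An \emph{update} is one insertion or deletion, so a change consists of at most two updates. We maintain a range tree, namely a binary trie on speeds whose nodes hold tries on weights. In $\Ot(1)$ time it handles an update, or returns the number and total weight of the clients in a rectangle. It lists these clients in $\Ot(1)$ time each. Every evaluation of $F$ below also yields a maximizing point.

Since the scores are distinct, $N$ differs by at most one between neighboring grid points. The counts that occur in a box are therefore all the integers from $N(p^+)$ to $N(p^-)$. We call them \emph{feasible}. A query with any other count returns $-\infty$ at once.

Let $T(a,r)$ be $a$ plus the sum of the $r$ largest weights among clients of speed at least $a$. If $N(a,y)=r$, then $E(a,y)=T(a,r)$.

\subsection{A Single Crossing}

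\begin{lemma}\label{lem:cross}
Cut a box $B$ at a speed into a slow part $B_s$ and a fast part $B_f$. Let $r<r'$ be feasible for $B$. If $F(B_s,r)>F(B_f,r)$, then $F(B_s,r')>F(B_f,r')$.
\end{lemma}

\begin{proof}
Suppose that $F(B_f,r')\ge F(B_s,r')$. Let $(a,y)\in B_s$ attain $F(B_s,r)$, and let $(a',y')\in B_f$ attain $F(B_f,r')$. Since $a<a'$ and $r<r'$, we have $y'<y$. Moreover,
\[
N(a',y)\le r<N(a',y'),\quad N(a,y)<r'\le N(a,y').
\]
Hence $B_f$ contains a point of speed $a'$ and count $r$, and $B_s$ contains a point of speed $a$ and count $r'$. Lowering the speed threshold cannot decrease the $j$th largest weight, so
\[
T(a,r')-T(a,r)\ge T(a',r')-T(a',r).
\]
It follows that $F(B_s,r')+F(B_f,r)\ge F(B_s,r)+F(B_f,r')$. This contradicts the two assumed inequalities.
\end{proof}

One number, the \emph{crossing}, thus tells which part contains a maximizer for every count. It can be found by binary search.

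\subsection{A Snapshot with a Log}

\begin{lemma}\label{lem:log}
Let $1\le D\le s$. A set that always has at most $s$ clients can be maintained with worst-case update time $\Ot(s/D)$, so that any $F(B,r)$ is evaluated in $\Ot(D)$ time. Initialization with $s_0$ clients takes $\Ot(1+s_0)$ time, and queries before the first update take $\Ot(1)$ time. The structure can be made persistent, meaning that old versions can still be queried and updated.
\end{lemma}

\begin{proof}
For $B=[a^-,a^+]\times[y^-,y^+]$, call a speed $a\in[a^-,a^+]$ \emph{admissible} if
\[
N(a,y^+)\le r\le N(a,y^-).
\]
The admissible speeds form an interval, found by binary search, and $F(B,r)$ is the maximum of $T(a,r)$ over it.

First consider a static set. To each dyadic speed interval $J$, attach the box $J\times[0,U)$. If $J$ is a singleton or contains no client's speed, the best threshold in it is $\max J$. There are $O(s_0\ell)$ other intervals. For each of them, store the crossing between its two halves. A query on $J$ then follows one downward path, and the crossings can be computed bottom-up in $\Ot(1)$ time each. An admissible interval is a union of $O(\ell)$ dyadic ones. This gives the static bounds.

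Now suppose that $d$ updates have occurred since the static structure was built. Write $N_0,E_0,F_0$ for its functions. For each currently admissible $a$, let $y(a)$ be the largest $y\in[y^-,y^+]$ with $N(a,y)\ge r$. Then $N(a,y(a))=r$, and $y(a)$ is nonincreasing. The maximum defining $F(B,r)$ is attained on the graph of this function.

For each updated client, cut $B$ between speeds $u_k$ and $u_k+1$, and between weights $w_k$ and $w_k+1$. This gives at most $d+1$ columns and $d+1$ rows. In each column, take the cells lying between the values of $y(\cdot)$ at its extreme admissible speeds. These cells cover the graph, and by monotonicity there are at most $2d+1$ of them. On such a cell $C$, the differences $N-N_0$ and $E-E_0$ are constants, say $\nu$ and $e$. Thus
\[
F(C,r)=F_0(C,r-\nu)+e,
\]
and the query takes $\Ot(d+1)$ time.

Start a new static structure after every $D$ updates, and spread its construction over the next $D$ updates. Then $d\le2D$ at all times, and the update bound holds in the worst case. Finally, store the memory of the whole procedure in a balanced tree with path copying. This gives persistence at a cost of $\Ot(1)$ per memory access.
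\end{proof}

Taking $s=K$ and $D=\lceil\sqrt{Kb}\rceil$ gives $\Ot(b\sqrt{K/b})$ time per round. This proves the first of the three bounds.

\subsection{Staircase Diagrams}

A \emph{region} is a set $\U\subseteq\G$ that is closed under increasing either coordinate and contains $(U-1,0)$ and $(0,U-1)$. List its minimal points, or \emph{corners}, as $(a_i,y_i)$, where
\[
a_1>\dots>a_z=0,\qquad 0=y_1<\dots<y_z .
\]
Put $a_0=y_{z+1}=U$. A \emph{diagram} for $\U$ is an AVL tree whose leaves, in order, are the boxes $[a_i,a_{i-1})\times[y_i,y_{i+1})$. Its height is $O(\ell)$, since $z\le U$. A node $v$ with leaves $i,\dots,j$ has the box
\[
B_v=[a_j,a_{i-1})\times[y_i,y_{j+1}).
\]
If its left child ends at leaf $l$, then $B_v$ is the disjoint union of the two children's boxes and
\begin{align*}
I_v&=[a_l,a_{i-1})\times[y_{l+1},y_{j+1})\subseteq\U,\\
O_v&=[a_j,a_l)\times[y_i,y_{l+1})\subseteq\G\setminus\U .
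\end{align*}
For a leaf, put $I_v=B_v$. The boxes $I_v$ partition $\U$.

Each node also has a \emph{core} $C_v\subseteq I_v$. This is either empty or a box with the same slow, light corner as $I_v$. The points of $I_v\setminus C_v$ are called \emph{trimmed}. A count $r$ is \emph{safe} at $v$ if $N<r$ at all trimmed points of $B_v$, and $N>r$ on $B_v\setminus\U$.

\begin{lemma}\label{lem:diagram}
Suppose that every core always has at most $s$ local clients. A diagram can be maintained persistently so that an update, or an evaluation of $F(B_v,r)$ for a count safe at $v$, takes $\Ot(\sqrt s)$ time.
\end{lemma}

\begin{proof}
The safe counts at $v$ form an interval. It is the intersection of the children's safe intervals with at most three constraints. One comes from the fast, heavy corner of $O_v$. The others come from the minimal points of $I_v\setminus C_v$.

Node $v$ stores three items:
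\begin{enumerate}
\item the local clients of $C_v$, in the structure of Lemma~\ref{lem:log} with $D=\lceil\sqrt s\rceil$;
\item its safe interval;
\item if it is internal, the crossing for the cut at $a_l$, restricted to safe feasible counts.
\end{enumerate}
The last two are recorded relative to the count at the fast, heavy corner of $B_v$. The first item and the range tree give $F(C_v,r)$ in $\Ot(\sqrt s)$ time.

For safe $r$, the answer at a leaf is $F(C_v,r)$. At an internal node with left child $v'$ and right child $v''$, the fast and slow parts have the values
\[
\max\{F(B_{v'},r),F(C_v,r)\}\quad\text{and}\quad F(B_{v''},r).
\]
The count $r$ is safe at both children, and the crossing tells which of the two values is needed. A query therefore follows one path and consults $O(\ell)$ cores.

The children of a node partition its speed range, and they also partition its weight range. Hence all boxes $B_v$ to which a client is local lie on two root-to-leaf paths. If the client is not local to $B_v$, every item stored in the subtree of $v$ remains valid. We process the two paths bottom-up. At each node, we update the core if necessary and recompute the safe interval. We then recompute the crossing with $O(\ell)$ queries, by Lemma~\ref{lem:cross}. Copying the two paths gives persistence.
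\end{proof}

\subsection{The Bound $K^{1/3}$}

Let $D=\lceil K^{2/3}\rceil$. After every $D$ updates, build a new diagram for $\U=\{p:N(p)\le m+D\}$. Each corner has speed zero or one more than some client's speed. There are thus at most $K+1$ corners, and successive binary searches find them all.

If $(a^-,y^-)$ is the slow, light corner of $I_v$, let $C_v$ consist of the points $(a,y)\in I_v$ with
\[
N(a,y^-)\ge m-D\quad\text{and}\quad N(a^-,y)\ge m-D .
\]
Trimmed points have count below $m-D$. Let $(a^+,y^+)$ be the fast, heavy corner of a nonempty core. Since $N(a^-,y^-)\le m+D$, each of $Q(a^+,y^-)$ and $Q(a^-,y^+)$ omits at most $2D$ members of $Q(a^-,y^-)$. Their intersection is $Q(a^+,y^+)$, so the core has at most $4D$ local clients.

During the next $D$ updates, the count $m$ stays safe at the root, and each core has at most $5D$ local clients. By Lemma~\ref{lem:diagram}, each operation costs $\Ot(\sqrt D)$.

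Each client is local to $O(\ell)$ cores, so all cores are initialized in $\Ot(K)$ time. Queries on fresh cores take $\Ot(1)$ time, so the $O(K)$ crossings also take $\Ot(K)$ time. The amortized cost per operation is $\Ot(K/D+\sqrt D)=\Ot(K^{1/3})$.

\subsection{The Bound $\sqrt m$}

Here nothing is trimmed, so $C_v=I_v$. For every dyadic speed interval $J$, keep a diagram for the clients with speed in $J$. Denote its region by $\U_J$ and its count function by $N_J$. The global range tree evaluates $N_J$ and the corresponding weight sums. Diagrams are allocated on first use, with no clients and with $\U_J=\G$.

For $|J|=2^i$, put $h_i=(\ell+1-i)m$ and $H_i=1+i(\ell+2)m$. We maintain
\begin{equation}\label{eq:inv}
\{N_J\le h_i\}\subseteq\U_J\subseteq\{N_J\le H_i\}.
\end{equation}
For the whole speed range we have $h_\ell=m$, so the count $m$ is safe. Every core has at most $s=H_\ell=\Ot(m)$ local clients.

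An update is applied to the $\ell+1$ intervals that contain the client's speed, from smallest to largest. A singleton interval holds at most one client and keeps $\U_J=\G$. For any other interval, (\ref{eq:inv}) holds during its first $m$ updates. After every $m$th update, we replace its diagram as follows.

\emph{The new region.} Split $J$ into a fast half $J_1$ and a slow half $J_2$, and let $a^*=\min J_1$. Use subscripts $1,2$ for their regions and counts, and put $h=h_{i-1}$. Let $y^*$ be the least $y$ with $N_1(0,y)\le h$. Define
\begin{equation}\label{eq:merge}
\U_J=(\U_1\cap\{a\ge a^*\})\cup(\U_2\cap\{y\ge y^*\}).
\end{equation}
This is a region. Suppose that $N_J(a,y)\le h$. If $a\ge a^*$, the point belongs to the first set in (\ref{eq:merge}). Otherwise $N_1(0,y)=N_1(a,y)\le h$, so $y\ge y^*$ and the point belongs to the second set.

On the first set, $N_J=N_1\le H_{i-1}$. On the second, $N_J\le h+H_{i-1}$. The next $m$ updates move each count by at most $m$. Since $h-m=h_i$ and $H_{i-1}+h+m\le H_i$, condition (\ref{eq:inv}) holds until the next replacement.

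\emph{The new tree.} The point $(a^*,y^*)$ belongs to both sets in (\ref{eq:merge}), because $N_1\le h$ and $N_2=0$ there. Consequently, a corner of $\U_J$ or $\U_1$ with $a>a^*$ has $y<y^*$. The two regions agree on $\{a\ge a^*,y<y^*\}$, so they have the same corners with $a>a^*$. Symmetrically, $\U_J$ and $\U_2$ have the same corners with $y>y^*$. Every other corner of $\U_J$ has $a=a^*$ or $y=y^*$. There are at most two of these, and they are found by searching the two trees.

The new leaf sequence thus consists of a prefix of the first diagram, at most four new leaves, and a suffix of the second diagram. Persistent AVL splits and joins assemble it with $\Ot(1)$ new nodes. All other nodes lie in subtrees shared with the two old diagrams, which remain intact.

\emph{The stored items.} Boxes shared with the first diagram lie in $\{a\ge a^*\}$, so no client of $J_2$ is local to them. Boxes shared with the second lie in $\{y\ge y^*\}$. A client of $J_1$ can be local to one of these only if its weight is at least $y^*$, and there are at most $h$ such clients.

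Insert these clients into the shared cores to which they are local, copying their search paths. Initialize the cores of the new nodes from the range tree. Then recompute safe intervals and crossings, bottom-up, at all copied or new nodes. There are $\Ot(h)$ such nodes, so the replacement costs $\Ot(h\sqrt s+s)=\Ot(m^{3/2})$.

Charging this cost to the preceding $m$ updates of $J$ gives $\Ot(\sqrt m)$ amortized time per operation. Preprocessing consists of at most $K$ insertions. This proves the last of the three bounds, and with it the theorem.\hfill$\square$

\section{Proof of Theorem~\ref{th:bsfl}}\label{ap:bsfl}

Compute each score on a common grid with error at most $1/((m+1)n)$. This requires $O(\log(Kn))$ bits. A round makes $O(m)$ changes, so Theorem~\ref{th:upper} gives (\ref{eq:round}).

In round $t$, the stored scores of a client use its current statistics and a clock value $t'\in[t-\Delta,t]$ with $c_k<t'$. Hence $|c_k/t'-c_k/t|\le\Delta/t$. The map $z\mapsto|z|^\beta\operatorname{sgn}z$ is $\beta$-Lipschitz on $[-1,1]$. The old clock values therefore alter a cohort's total weight by at most $\alpha\beta\Delta/t$.

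For $t\ge2\Delta+6$, we have $t'-1\ge t/2\ge4$. The derivative of $\sqrt{\ln z}$ is at most $1/t$ for $z\ge t/2$. Each speed, and hence the minimum speed, is thus altered by at most $\sqrt{m+1}\,\Delta/t$.

Rounding alters a cohort's value by at most $1/n\le\Delta/t$. The stored objective is therefore within $(\alpha\beta+\sqrt{m+1}+1)\Delta/t$ of $V_t$ on every cohort. Its maximizer loses at most twice this amount.\hfill$\square$

\section{Proof of Theorem~\ref{th:lower}}\label{ap:lower}

For large $K$, put
\[
x=\lfloor\lambda/8\rfloor\ge2,\qquad
\gamma=\lceil b/(8x)\rceil,\qquad L=\gamma x .
\]
By (\ref{eq:lambda}) and $L\le b/8+x$,
\begin{equation}\label{eq:sizes}
\max\Bigl\{\frac b8,x\Bigr\}\le L\le\frac m4,\quad
x^2\le\frac m{64},\quad Lx^2\le\frac K{256}.
\end{equation}
We show how to multiply a fixed $x\times Lx$ Boolean matrix $M$ by a vector $v$ in $O(Lx/b)$ rounds. Rows are indexed by $\rho\in\{1,\dots,x\}$. Columns are indexed by pairs $(q,i)$ with $1\le q\le L$ and $0\le i<x$. We allow tied and negative scores.

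\subsection{The Clients}

Set
\[
\sigma=x^2,\quad W=4\sigma,\quad A=8m(L+1)W,\quad Z=4mA,
\]
and let $G_q=-(q-1)A$. Divide $\{1,\dots,L\}$ into $x$ blocks of $\gamma$ consecutive indices. Let $q^-$ and $q^+$ be the first and last index of the block containing $q$. For each $q$, create the following clients.
\begin{itemize}
\item \emph{Pivots} $j=1,\dots,x^2$. Write $j=\rho x-i$ with $0\le i<x$. Pivot $j$ has weight $qW+\sigma$ and speed
\[
G_q-\sigma j+i(i+1)+M_{\rho,(q,i)} .
\]
\item \emph{Probes} $i=1,\dots,x-1$. Probe $i$ has speed $G_{q^-}$ and weight
\[
qW-2i+v_{q,i}-v_{q,i-1}.
\]
\item \emph{Ballast.} There are $x-1$ clients of speed $G_q$ and weight $q^+W+2\sigma$. There is also one client of speed $0$ and weight $(q-1)W+2\sigma$.
\item One \emph{offset}, with speed $G_q$ and a weight $o_q\in[A/2,3A/2]$ chosen below.
\end{itemize}
Add a \emph{leader} of speed $0$ and weight $2Z$. Add $m-1-L-\gamma(x-1)$ \emph{switches} of speed $0$ and weight $A$. By (\ref{eq:sizes}), there are at least $x^2$ switches. To \emph{park} a client means to set its speed to $-Z$.

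The leader, switches and offsets are the \emph{controls}, and there are at most $m$ of them. The other clients above number at most $2Lx^2\le K/128$, and their weights lie in $[0,(L+1)W]$. Complete the population with \emph{fillers} of speed $0$ and weight $0$. All scores are polynomially bounded in $K$.

Since $0\le i(i+1)+M_{\rho,(q,i)}\le\sigma-1$, the pivot speeds of index $q$ decrease strictly in $j$. They lie in $(G_{q+1},G_q)$. The probe weights of index $q$ are nonincreasing in $i$ and lie in $[qW-2x+1,qW-1]$. The $i$ heaviest of them sum to
\begin{equation}\label{eq:probes}
iqW-i(i+1)+v_{q,i}-v_{q,0}.
\end{equation}

\subsection{Reading One Entry of the Product}

To read row $\rho$, park exactly $r=\rho x$ switches. The optimal value is the maximum of $T(a,m)$ over client speeds $a$, where $T(a,m)=-\infty$ if fewer than $m$ clients qualify.

Fix a client speed $a\in(G_{q+1},G_q]$. The clients with speed at least $a$ and weight above $qW+\sigma$ are exactly:
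\begin{itemize}
\item the leader and the switches that are not parked;
\item the offset of each index $q'\le q$, and the single ballast client of each index $q'>q$;
\item within the block of $q$, the $x-1$ other ballast clients of each $q'\le q$, and the $x-1$ probes of each $q'>q$.
\end{itemize}
The second item contributes $L$ clients and the third $\gamma(x-1)$. The total is therefore $m-r$. Let $P_q$ be their total weight, and define
\[
R_q=G_q+P_q+rqW-v_{q,0}.
\]

The remaining $r$ places go first to the pivots of index $q$, and then to its probes. All other eligible clients have weight at most $qW-2\sigma$. Let $a$ be the speed of pivot $j$, where $j=0$ stands for $a=G_q$. There are three cases.

If $j=r-i$ with $0\le i<x$, the places go to $j$ pivots and $i$ probes. By (\ref{eq:probes}),
\[
T(a,m)=R_q+M_{\rho,(q,i)}+v_{q,i}.
\]
If $j>r$, only $r$ pivots are used, and
\[
T(a,m)\le R_q+v_{q,0}-\sigma(j-r)+\sigma-1\le R_q .
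\]
If $j\le r-x$, either the cohort cannot be filled, or some place has weight at most $qW-2\sigma$. Thus
\[
T(a,m)\le R_q+v_{q,0}+(\sigma-1)-2\sigma\le R_q .
\]

We choose the offsets to make all the $R_q$ equal. Let $Y_q\in[0,m(L+1)W]$ be the part of $P_q$ contributed by probes and ballast. Put $o_1=A$ and, for $q\ge2$,
\[
o_q=A-rW+v_{q,0}-v_{q-1,0}-Y_q+Y_{q-1}.
\]
Then $|o_q-A|\le A/2$ and $R_q=R_{q-1}$. Their common value $R$ is at least $2Z$. A cohort with a parked client has value at most $Z+3mA/2<2Z$. The optimum is therefore
\[
R+\max_{q,i}\bigl(M_{\rho,(q,i)}+v_{q,i}\bigr),
\]
which equals $R+2$ exactly when $(Mv)_\rho=1$.

Loading a vector changes at most $Lx$ probes, and resetting the switches takes at most $x^2$ changes. Each successive row changes $x$ switches and $L$ offsets. By (\ref{eq:sizes}), a product takes $O(Lx/b)$ rounds. Computing the scores takes $O(Lx)$ time, using prefix sums for the $Y_q$.

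\subsection{Making the Input Participant-Driven}

Let $b=m$. Then $L=\Theta(m)$ and $K\ge m\lambda^2\ge256m$, so there are at least $m$ fillers.

All speeds remain in $[-Z,0]$. Replacing any member of a cohort by the leader gains more than $Z$ in weight and loses at most $Z$ in speed. The leader thus belongs to every optimal cohort, and we may change its speed after any round. We use two auxiliary kinds of round.

\emph{Collecting the controls.} Park the leader. Every optimal cohort then consists of $m$ heaviest clients, so it contains all the controls.

\emph{Collecting the probes of a block.} Suppose that all offsets and switches are parked. Give the leader speed $G_q$, where $q$ is the first index of the block. The leader and $m-1$ fillers have value $2Z+G_q$. A cohort with a parked client has value at most $Z+3mA/2$, which is smaller. Any other cohort with slowest speed at most $G_{q+1}$ has value at most
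\[
2Z+G_q-A+m(L+1)W,
\]
which is also smaller. So every optimal cohort has its slowest speed in $(G_{q+1},G_q]$.

At such a threshold, all probes of the block are eligible and have weight above $qW-2\sigma$. The number of eligible clients above this weight is at most
\[
1+L+\gamma(x-1)+(x-1)+x^2\le m .
\]
Every optimal cohort therefore contains all probes of the block.

To process a vector, first collect the controls, and park the offsets and switches. Next, collect and rewrite the probes of each of the $x$ blocks. Finally, for each row, collect the controls, set them as required, and read the row. This takes $3x+1=O(Lx/b)$ rounds. Every changed client belongs to every optimal cohort of the preceding round.

\subsection{Solving OMv}

Suppose that an algorithm as in the theorem exists. After polynomial preprocessing, it computes each product in amortized time
\[
O(Lx/b)\cdot O(b\lambda^{1-\varepsilon})+O(Lx)=O(Lx^{2-\varepsilon}).
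\]
Given an OMv instance of order $n$, take $K=\lceil n^{1/C}\rceil$. Choose the constant $C\ge2$ so that the preprocessing takes $O(\sqrt n)$ time. Pad the matrix with zeros and tile it with $O(n^2/(Lx^2))$ submatrices of size $x\times Lx$. Run one instance per submatrix, and combine their outputs by disjunction. The $n$ vectors are processed online in total time
\[
O\bigl(n^{5/2}+n^3x^{-\varepsilon}\bigr)
=O\bigl(n^{5/2}+n^{3-\varepsilon\delta/C}\bigr).
\]
The changes do not depend on the algorithm's answers. For a randomized algorithm, a majority vote over $O(\log n)$ independent copies therefore makes all answers correct with probability at least $2/3$. This contradicts the OMv conjecture.\hfill$\square$

\end{document}
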